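# A short proof of the epiconvergence of relaxed stochastic optimization problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic optimization, Epiconvergence, Conditional expectation, Mazur's lemma

**Abstract.** We give an elementary proof of a theorem of Leclère on the relaxation of almost sure constraints by conditional expectation. The relaxed problems epi-converge, in the sequential sense, when the objective and constraint operators are continuous, the constraint set is closed and stable, and the σ-algebras Kudo-converge to the full σ-algebra. A single argument covers the strong and weak topologies of $L^p$ for all $1\le p<\infty$. It consists in composing finitely many conditional expectations and applying Mazur's lemma.

## 1. Introduction

An almost sure constraint imposes one condition per scenario, which is usually too many to handle numerically. One remedy is to discretize the underlying probability (see, e.g., Pennanen [9]). Another is to enforce the constraint only on average, conditionally on a σ-algebra $\mathcal F_n$:

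$$\Theta(\boldsymbol u)\in\mathcal C\qquad\text{is replaced by}\qquad \mathbb E\big[\Theta(\boldsymbol u)\bigm|\mathcal F_n\big]\in\mathcal C .$$

This relaxation underlies Dual Approximate Dynamic Programming [2,3]. Leclère [8, Theorem 3] proved it consistent: if the data are continuous, $\mathcal C$ is closed and stable, and $\mathcal F_n$ converges to the full σ-algebra in the sense of Kudo [7], then the relaxed problems epi-converge to the original one.

The difficulty is to pass to the limit in $\mathbb E[\boldsymbol v_n\mid\mathcal F_n]\in\mathcal C$ when $\boldsymbol v_n$ converges only weakly. For this step, [8] quotes a theorem of Piccinini [10] on the weak convergence of $\mathbb E[\boldsymbol v_n\mid\mathcal F_n]$. The natural way to prove such a theorem is to move the conditional expectation onto a test function, and it splits into two cases. For $p>1$, one uses the boundedness of weakly convergent sequences and norm convergence in the dual space. For $p=1$, norm convergence in the dual fails, and one needs the uniform integrability of weakly convergent sequences.

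We bypass the convergence of $\mathbb E[\boldsymbol v_n\mid\mathcal F_n]$ altogether. Along a sparse subsequence, the *product* of the first $m$ conditional expectations sends each of $\boldsymbol v_1,\dots,\boldsymbol v_m$ close to $\mathcal C$ and barely moves their weak limit. Since one linear operator now serves for all these vectors, we can take convex combinations, and Mazur's lemma concludes. The argument needs no test functions, no boundedness or uniform integrability, and no distinction between exponents or topologies. It also dispenses with the perturbation theorem for epi-limits that [8] takes from Attouch [1].

The theorem itself is Leclère's, and so is the use of constant sequences for its easy half. Lemma 1 below is classical, and we include its proof. The subsequence is selected in the manner of a gliding hump argument. Composing the terms of a sparse approximating sequence of operators is a familiar device in the study of approximation properties of Banach spaces (see Casazza and Kalton [4]). Our contribution is Proposition 2, which we have not seen elsewhere, and its use here.

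Section 2 fixes the setting. Section 3 proves the theorem and then its dynamic version.

### Notation

Random variables appear in bold, and $I$ is the identity operator. The function $\mathbb I_A$ is $0$ on $A$ and $+\infty$ elsewhere, while $1_A$ is the usual indicator. A *contraction* is a linear operator of norm at most $1$.

## 2. Problem statement

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$, an exponent $p\in[1,\infty)$, and a separable Banach space $\mathbb V$ with separable dual. Set $\mathcal V=L^p(\Omega,\mathcal F,\mathbb P;\mathbb V)$. Let $(\mathcal F_n)_{n\ge1}$ be sub-σ-algebras of $\mathcal F$, which need be neither nested nor finite. The conditional expectation $P_n=\mathbb E[\,\cdot\mid\mathcal F_n]$ is a contraction of $\mathcal V$.

The data are a topological space $\mathcal U$, an objective $J:\mathcal U\to\mathbb R\cup\{+\infty\}$, an operator $\Theta:\mathcal U\to\mathcal V$ and a set $\mathcal C\subset\mathcal V$. The original problem and its relaxation consist in minimizing, respectively,

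$$\tilde J(\boldsymbol u)=J(\boldsymbol u)+\mathbb I_{\mathcal C}\big(\Theta(\boldsymbol u)\big)\qquad\text{and}\qquad \tilde J_n(\boldsymbol u)=J(\boldsymbol u)+\mathbb I_{\mathcal C}\big(P_n\Theta(\boldsymbol u)\big). \tag{1}$$

**Definition 1.** The set $\mathcal C$ is *stable* w.r.t. $(\mathcal F_n)$ if $\mathcal C=\{\boldsymbol v\in\mathcal V:\boldsymbol v(\omega)\in S(\omega)\text{ a.s.}\}$ for a set-valued mapping $S$ that has closed convex values and is $\mathcal F_n$-measurable for every $n$.

This is [8, Definition 1], with the relation between $\mathcal C$ and $S$, left implicit there, written out. We use stability only through the following consequences:

$$\mathcal C\text{ is convex},\qquad P_n\mathcal C\subset\mathcal C\quad\text{for all }n. \tag{2}$$

Convexity is clear. The inclusion is Jensen's inequality for random sets (cf. [6]), and [8] records it as part of the setting. For completeness, here is a verification. Assume $\mathcal C\neq\emptyset$. Then $D(\boldsymbol v)=\mathbb E[\operatorname{dist}(\boldsymbol v,S)]$ is finite and $1$-Lipschitz on $\mathcal V$, and it vanishes exactly on $\mathcal C$. Let $\boldsymbol v=\sum_i1_{A_i}x_i$ for a finite measurable partition $(A_i)$. As $\operatorname{dist}(x,S)$ is convex in $x$ and $\mathcal F_n$-measurable in $\omega$,

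$$D(P_n\boldsymbol v)\le\sum_i\mathbb E\big[\mathbb P(A_i\mid\mathcal F_n)\operatorname{dist}(x_i,S)\big]=D(\boldsymbol v).$$

By density this inequality holds on all of $\mathcal V$, which gives (2).

## 3. Epiconvergence result

### 3.1. Preliminaries

*Convergence of random variables*

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. In [8] the latter is tested against $L^q(\Omega,\mathcal F,\mathbb P;\mathbb V^*)$, with $1/p+1/q=1$. This is the usual notion, since that space is the dual of $\mathcal V$ when $\mathbb V^*$ is separable [5, Chapters III–IV].

The only property of weak convergence that we need is **Mazur's lemma** [11, Theorem 3.13]: *if $v_n\rightharpoonup v$ in a normed space, then $v$ is a norm limit of finite convex combinations of the $v_n$.*

*Epiconvergence of functions*

Let $(A_n)$ be subsets of a topological space. Their inner limit is the set of limits of convergent sequences $x_n\in A_n$. Their outer limit is the set of limits of convergent sequences $x_k\in A_{n_k}$, with $n_1<n_2<\cdots$. Functions $f_n$ *epi-converge* to $f$ if the inner and outer limits of their epigraphs both equal $\operatorname{epi}f$. This sequential notion is the one used in the proof of [8, Theorem 3]; see also Remark 2.

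*Convergence of σ-algebras*

The sequence $(\mathcal F_n)$ *Kudo-converges* to a σ-algebra $\mathcal G\subset\mathcal F$, written $\mathcal F_n\to\mathcal G$, if $\mathbb P(A\mid\mathcal F_n)$ tends to $\mathbb P(A\mid\mathcal G)$ in probability for every $A\in\mathcal F$. The next fact is well known (see [7,10] and [12, Section 2]).

**Lemma 1.** *If $\mathcal F_n\to\mathcal G$, then $P_n\boldsymbol v\to\boldsymbol v$ for every $\mathcal G$-measurable $\boldsymbol v\in\mathcal V$.*

**Proof.** For $\boldsymbol v=1_Ax$ with $A\in\mathcal G$ and $x\in\mathbb V$, this is bounded convergence. Such vectors span a dense subspace of $L^p(\Omega,\mathcal G,\mathbb P;\mathbb V)$, and the $P_n$ are contractions. □

### 3.2. Main result

The core of the proof involves no probability.

**Proposition 2.** *Let $C$ be a norm-closed convex subset of a normed space, and let $(P_n)_{n\ge1}$ be contractions with $P_nC\subset C$. Suppose that $v_n\rightharpoonup v_0$, and that $P_nv_j\to v_j$ as $n\to\infty$ for each fixed $j\ge0$. If $P_nv_n\in C$ for all $n\ge1$, then $v_0\in C$.*

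**Proof.** Fix $\varepsilon>0$. After passing to a subsequence of the pairs $(P_n,v_n)_{n\ge1}$, we may assume that

$$\|P_iv_j-v_j\|\le2^{-i}\varepsilon\qquad(0\le j<i).$$

Indeed, the $i$-th pair need only satisfy this for $v_0$ and the finitely many vectors already selected.

Set $T_0=I$ and $T_i=P_1P_2\cdots P_i$. These operators are contractions that map $C$ into itself. Since $T_i-T_{i-1}=T_{i-1}(P_i-I)$, telescoping gives

$$\|T_mv_j-T_jv_j\|\le\sum_{i=j+1}^m\|P_iv_j-v_j\|\le\varepsilon\qquad(0\le j\le m). \tag{3}$$

By Mazur's lemma, some convex combination $w=\sum_{j=1}^m\lambda_jv_j$ satisfies $\|v_0-w\|\le\varepsilon$. For $j\ge1$ we have $T_jv_j=T_{j-1}(P_jv_j)\in C$, so $c=\sum_{j=1}^m\lambda_jT_jv_j$ lies in $C$. Now

$$v_0-c=(v_0-T_mv_0)+T_m(v_0-w)+\sum_{j=1}^m\lambda_j\,(T_mv_j-T_jv_j).$$

The first and last terms have norm at most $\varepsilon$ by (3), and so does the middle one, because $T_m$ is a contraction. Hence $\operatorname{dist}(v_0,C)\le3\varepsilon$. As $\varepsilon$ is arbitrary and $C$ is closed, $v_0\in C$. □

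**Theorem 3** (Leclère [8, Theorem 3]). *Give $\mathcal V$ its strong or its weak topology. Suppose that $\mathcal C$ is closed and stable w.r.t. $(\mathcal F_n)$, that $J$ and $\Theta$ are continuous, and that $\mathcal F_n\to\mathcal F$. Then $\tilde J_n$ epi-converges to $\tilde J$.*

**Proof.** By (2), $\operatorname{epi}\tilde J\subset\operatorname{epi}\tilde J_n$ for all $n$. Constant sequences then show that $\operatorname{epi}\tilde J$ lies in the inner limit, which lies in the outer limit.

Conversely, let $(\boldsymbol u,r)$ be the limit of a sequence $(\boldsymbol u_k,r_k)\in\operatorname{epi}\tilde J_{n_k}$, with $n_1<n_2<\cdots$. From $J(\boldsymbol u_k)\le r_k$ we get $J(\boldsymbol u)\le r$. For either topology, $\mathcal C$ is norm-closed and $\Theta(\boldsymbol u_k)\rightharpoonup\Theta(\boldsymbol u)$. Moreover $P_{n_k}\Theta(\boldsymbol u_k)\in\mathcal C$. By (2) and Lemma 1, Proposition 2 applies to the operators $P_{n_k}$ and yields $\Theta(\boldsymbol u)\in\mathcal C$. Thus $(\boldsymbol u,r)\in\operatorname{epi}\tilde J$. □

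The proof is now complete. It used only that $J$ is sequentially lower semicontinuous and that $\Theta$ is sequentially continuous into the weak topology. The two remarks below are not needed for it.

**Remark 1.** Proposition 2 is not a disguised form of Piccinini's theorem, because under its hypotheses $P_nv_n$ need not converge weakly. Let $C$ be the whole space of convergent real sequences, with the supremum norm, and let $P_nx=(x_1,\dots,x_n,x_n,x_n,\dots)$. These contractions converge pointwise to $I$, and the unit vectors $e_n$ tend weakly to $0$. Yet $P_ne_n$ tends to $0$ coordinatewise while the functional $x\mapsto\lim_kx_k$ equals $1$ on it.

**Remark 2.** Limits of sets can also be defined through neighbourhoods, which changes nothing if $\mathcal U$ is first countable. For the strong topology, Theorem 3 holds in that sense for every $\mathcal U$. Indeed,

$$\|P_n\Theta(\boldsymbol u')-\Theta(\boldsymbol u)\|\le\|\Theta(\boldsymbol u')-\Theta(\boldsymbol u)\|+\|P_n\Theta(\boldsymbol u)-\Theta(\boldsymbol u)\| ,$$

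so an infeasible $\boldsymbol u$ has a neighbourhood that is infeasible for all large $n$.

For the weak topology the neighbourhood version is false, so the sequential reading is necessary. Take $\Omega=\{0,1,2,\dots\}$ with every point of positive mass, $\mathcal U=\mathcal V=L^1$ with the weak topology, $\Theta=I$, $J=0$ and $\mathcal C=\{0\}$. Enumerate as $(i_n,j_n)$ the pairs with $2\le i<j\le2i$. Let $\mathcal F_n$ have atoms $\{0,i_n\}$, $\{1,j_n\}$ and the remaining singletons, so that $\mathcal F_n\to\mathcal F$. With $\boldsymbol e_i=1_{\{i\}}/\mathbb P(\{i\})$, the vector $\boldsymbol v_n=\boldsymbol e_0-\boldsymbol e_1-\boldsymbol e_{i_n}+\boldsymbol e_{j_n}$ satisfies $P_n\boldsymbol v_n=0$. By the pigeonhole principle, for large $m$, any given finite family of bounded test functions nearly agrees at two points of $\{m,\dots,2m\}$. Hence every weak neighbourhood of the infeasible point $\boldsymbol e_0-\boldsymbol e_1$ contains $\boldsymbol v_n$ for infinitely many $n$.

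### 3.3. Dynamic problem

The multistage statement [8, Theorem 5] follows in the same way. Let $\mathcal U$ be a topological space of control processes, in which any nonanticipativity requirement is included. For $t=1,\dots,T$, let $\mathcal V_t=L^p(\Omega,\mathcal F,\mathbb P;\mathbb V_t)$, with $\mathbb V_t$ as in Section 2, carry its strong or weak topology. Consider operators $\Theta_t:\mathcal U\to\mathcal V_t$, sets $\mathcal C_t\subset\mathcal V_t$, and sub-σ-algebras $\mathcal G_t$ and $\mathcal G_{n,t}$ of $\mathcal F$. Replace (1) by

$$\tilde J(\boldsymbol u)=J(\boldsymbol u)+\sum_{t=1}^T\mathbb I_{\mathcal C_t}\big(\Theta_t(\boldsymbol u)\big),\qquad \tilde J_n(\boldsymbol u)=J(\boldsymbol u)+\sum_{t=1}^T\mathbb I_{\mathcal C_t}\big(\mathbb E[\Theta_t(\boldsymbol u)\mid\mathcal G_{n,t}]\big).$$

**Theorem 4.** *Suppose that $J$ is continuous and that, for each $t$, the operator $\Theta_t$ is continuous with $\mathcal G_t$-measurable values, $\mathcal C_t$ is closed and stable w.r.t. $(\mathcal G_{n,t})_n$, and $\mathcal G_{n,t}\to\mathcal G_t$. Then $\tilde J_n$ epi-converges to $\tilde J$.*

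**Proof.** Repeat the proof of Theorem 3, applying Proposition 2 once for each $t$. The vectors $\Theta_t(\boldsymbol u_k)$ and $\Theta_t(\boldsymbol u)$ are $\mathcal G_t$-measurable, so Lemma 1 provides the required convergence. □
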